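# Optimism as Optional Stopping: Inference in Polymatroid Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm ends its run with an estimate of every mean, and the estimates of UCB1 are known to be asymptotically normal. We ask whether this remains true for OPM, the algorithm of Kveton, Wen, Ashkan and Valko that runs the greedy method on UCB1 indices over a polymatroid. On every matroid it does, uniformly over the distribution of the weights. On polymatroids it fails, and we determine by how much. With $L$ items, the worst-case critical value of a uniformly valid confidence interval is $(1+o(1))\sqrt{2\log\log L}$. The lower bound is a coverage problem in which OPM stops sampling a fair coin once the coin looks biased, so that the usual 95% interval misses with probability close to one. Recording observations in proportion to the contributions of the items restores normality on every polymatroid.

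## 1 Introduction

Learning problems such as routing and diverse recommendation can be cast as polymatroid semi-bandits (Kveton et al., 2014). The algorithm proposed for them, OPM, ranks the items by upper confidence bounds, chooses a basis greedily, and observes every item that contributes to it. Its regret is well understood. In this work, we study the data that it leaves behind. Can the average latency of a link, or the average popularity of a movie, be reported with its textbook confidence interval?

The danger is that sample sizes depend on the samples. In multi-armed bandits, optimism removes this danger: the sample sizes of UCB1 are asymptotically deterministic, even when arms are tied or nearly tied (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024). OPM uses the same indices, but its feedback has a new feature. The contributions in a basis always have the same sum, while the number of observed items depends on the ranking.

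We make three contributions. First, we show that on any polymatroid with $L$ items, the sample sizes of OPM are deterministic up to a factor of $L$. Therefore, intervals of $(1+o(1))\sqrt{2\log\log L}$ standard errors are valid at all large horizons.

Second, we show that on matroids the factor is $1+o(1)$ and the usual intervals are valid. The same holds on every polymatroid after a one-line change to OPM. We also identify the mixture of optimal bases that is played in the long run.

Finally, we show that the first bound is tight, including its constant. The greedy step can make unmodified UCB1 indices carry out a sequence of significance tests and stop at the first rejection.

We write $A+e$ for $A\cup\{e\}$, $x(A)$ for $\sum_{e\in A}x(e)$, and $\|\theta\|$ for the distance from $\theta$ to the nearest integer.

## 2 Polymatroids

A *polymatroid* $M=(E,f)$ consists of items $E=\{1,\dots,L\}$ and a monotone submodular function $f$ with $f(\emptyset)=0$. We assume that $0<f(e)\le1$ for all $e$. Its *bases* are the vectors $x\ge0$ such that $x(E)=f(E)$ and $x(A)\le f(A)$ for all $A$. A set $A$ *spans* $e$ if $f(A+e)=f(A)$.

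### 2.1 Greedy Bases

The *greedy basis* of an ordering gives item $e$ the contribution $x(e)=f(A+e)-f(A)$, where $A$ are the items before $e$. If the items are sorted by decreasing weight, this basis has the maximum weight (Edmonds, 1970).

**Lemma 1** *Let $x$ be the greedy basis of an ordering.*

*(a) An item with $x(e)=0$ is spanned by the earlier items with positive contributions. Moving any set of zero-contribution items to the end does not change $x$.*

*(b) Swapping two adjacent items changes only their contributions, preserves the sum of these, and does not decrease that of the promoted item.*

**Proof** Let $A^+$ be the items with positive contributions in a prefix $A$. Then $f(A^+)\ge x(A^+)=x(A)=f(A)$. So $f(C)=x(C)$ whenever $A^+\subseteq C\subseteq A$, which implies (a). Claim (b) is submodularity. ∎

### 2.2 Group Polymatroids

Our lower bounds use *coverage* polymatroids, where $f(A)$ is proportional to the number of topics covered by $A$. This is the recommendation model of Kveton et al. (2014).

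Partition the items into groups of at least two items each. For every group $G$ and item $i$, create a topic that is covered by $i$ and by all members of $G$. An item then covers a new topic exactly when some group has no earlier member. So in this *group polymatroid*, the items with positive contributions form the shortest prefix that meets every group.

## 3 Inference in Polymatroid Bandits

### 3.1 Model

The weights $w_0,w_1,\dots,w_n$ are drawn i.i.d. from a distribution $P$ on $[0,1]^L$ with mean $\bar w$. The weights of different items may be dependent. The agent first records $w_0$. In episode $t$, it chooses a greedy basis $x_t$ and *observes* $w_t(e)$ for all $e$ with $x_t(e)>0$.

Let $T_t(e)$ be the number of weights of $e$ recorded by the end of episode $t$, and $\hat w_s(e)$ be the average of the first $s$ of them. The *z-score* of $e$ is
$$Z_n(e)=\sqrt{T_n(e)}\,\frac{\hat w_{T_n(e)}(e)-\bar w(e)}{\sigma(e)},$$
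where $\sigma(e)^2$ is the variance of $w(e)$. Fix any $\Gamma\ge1$. We call $(P,e)$ *admissible* if $\sigma(e)>0$ and $\mathbb E|w(e)-\bar w(e)|^3\le\Gamma\sigma(e)^3$. The *critical value* of an algorithm at level $\alpha\in(0,1)$ is
$$z_\alpha(M)=\inf\Big\{z:\ \limsup_{n\to\infty}\ \sup_{(P,e)\text{ admissible}}\Pr(|Z_n(e)|>z)\le\alpha\Big\}.$$
As in a gap-free regret bound, the worst $P$ may depend on $n$. For a sample size that is fixed in advance, the critical value is $\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the normal distribution function.

We call an algorithm *stable* on $M$ if, for every sequence of distributions $P_n$ and every $e$, there are deterministic numbers $m_n$ such that $T_n(e)/m_n\to1$ in probability.

### 3.2 Algorithms

In episode $t$, OPM chooses the greedy basis for the indices
$$U_t(e)=\hat w_{T_{t-1}(e)}(e)+\sqrt{2\ell_t/T_{t-1}(e)},\qquad \ell_t=\log\max\{t-1,2\},$$
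sorted in decreasing order with ties broken by a fixed rule. The maximum in $\ell_t$ affects only the first two episodes.

We consider two rules for recording observations:
$$T_t(e)=1+\Big\lfloor\sum_{s\le t}r_s(e)\Big\rfloor,\qquad r_s(e)=\begin{cases}\mathbf 1\{x_s(e)>0\}&\text{in OPM},\\ x_s(e)&\text{in thinned OPM}.\end{cases}$$
The weight $w_t(e)$ is recorded when $T_t(e)>T_{t-1}(e)$. On a matroid, all contributions are $0$ or $1$ and the two algorithms coincide. We denote by $\mu$ the smallest positive value that $r_s(e)$ can take on $M$. For OPM, $\mu=1$.

The decision to record $w_t(e)$ is made before $w_t$ is drawn. Hence the recorded weights of one item, continued by fresh draws after the run, form an i.i.d. sequence.

## 4 Analysis

We first confine each sample size to a deterministic window (Section 4.1). Then we derive upper bounds on the critical value (Section 4.2), prove lower bounds (Section 4.3), and discuss the results (Section 4.4). The polymatroid is fixed whenever $n\to\infty$.

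### 4.1 Localization of Sample Sizes

Let $t_0=\sqrt{\log n}$, and let $\mathcal E_n$ be the event that
$$|\hat w_s(e)-\bar w(e)|\le s^{-1/2}\big(\log\max\{s,t_0\}\big)^{1/4}\quad\text{for all }e\text{ and }s.$$
By Hoeffding's maximal inequality on the ranges $2^k\le s<2^{k+1}$, this event fails with probability at most $2L\sum_{k\ge0}\exp(-\sqrt{\log\max\{2^k,t_0\}})=o(1)$. On $\mathcal E_n$,
$$U_t(e)=\bar w(e)+(1+o(1))\sqrt{2\ell_t/T_{t-1}(e)}\quad\text{for all }e\text{ and }t\ge t_0,\tag{1}$$
uniformly over $P$ and over the runs.

The *gap* of item $e$ is
$$g_e=\max\Big\{0,\ \max_{C}\ \min_{a\in C}\bar w(a)-\bar w(e)\Big\},$$
where $C$ ranges over the sets that span $e$ and do not contain it. If there is no such set, $g_e=0$. Let
$$\nu_e(m)=\Big(\frac{g_e}{\sqrt{2\log n}}+\frac1{\sqrt m}\Big)^{-2}.$$

**Lemma 2** *Fix $s\in(0,1]$. For both algorithms, uniformly over $P$ and the runs in $\mathcal E_n$,*
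$$(1-o(1))\,\nu_e(\mu sn/L)\le T_{\lfloor sn\rfloor}(e)\le(1+o(1))\,\nu_e(sn).$$

**Proof** The upper bound is trivial when $g_e=0$. Otherwise, let $C$ attain $g_e$. If $e$ is observed in an episode $t\in[t_0,sn]$, then it precedes some $a\in C$. Since $T_{t-1}(a)\le sn$, equation (1) gives
$$g_e+(1-o(1))\sqrt{2\ell_t/(sn)}\le(1+o(1))\sqrt{2\ell_t/T_{t-1}(e)}.$$
We divide by $\sqrt{2\ell_t}\le\sqrt{2\log n}$ and get $T_{t-1}(e)\le(1+o(1))\nu_e(sn)$. The episodes before $t_0$ are negligible, because $\nu_e(sn)\ge\log n$ for large $n$.

For the lower bound, let $m=\mu sn/L$, fix $\eta\in(0,1)$, and suppose that $T_{\lfloor sn\rfloor}(e)<(1-\eta)\nu_e(m)$. Call an item *young* while its count is below $(1-\eta/2)m$. Item $e$ is young throughout, since $\nu_e(m)\le m$. Young items are observed at most $(1-\eta/2)sn+L$ times in total. So there is an episode $t\in[\eta sn/4,sn]$ in which no young item is observed.

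In this episode, $e$ is spanned by earlier observed items (Lemma 1). One of them, $a$, satisfies $\bar w(a)\le\bar w(e)+g_e$, and it is not young. Now $U_t(e)\le U_t(a)$ and (1) give $T_{t-1}(e)\ge(1-\eta/2-o(1))\nu_e(m)$. This is a contradiction for large $n$. ∎

### 4.2 Upper Bounds

Let $W$ be a standard Brownian motion.

**Theorem 3 (general bound)** *For OPM on any polymatroid with $L$ items and any $z>0$,*
$$\limsup_{n\to\infty}\ \sup_{(P,e)\text{ admissible}}\Pr(|Z_n(e)|>z)\le\Pr\Big(\max_{1\le s\le L}|W_s|/\sqrt s\ge z\Big).$$
*In particular, $z_\alpha(M)\le(1+o(1))\sqrt{2\log\log L}$ as $L\to\infty$.*

**Proof** Take any sequence of admissible pairs and let $m_n=\nu_e(n/L)\to\infty$. Since $\nu_e(n)\le Lm_n$, Lemma 2 places $T_n(e)/m_n$ in $[1-o(1),L+o(1)]$ with probability $1-o(1)$. By the moment condition, Donsker's theorem for triangular arrays applies to the recorded weights of $e$ on the time scale $m_n$. This proves the first claim.

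For the second, cover $[1,L]$ by intervals $[v,(1+\eta)v]$. By the reflection principle, the right-hand side is at most
$$2\big\lceil\log L/\log(1+\eta)\big\rceil\exp\big(-z^2/(2+2\eta)\big),$$
where $\eta>0$ is arbitrary. ∎

**Theorem 4 (stability)** *Thinned OPM is stable on every polymatroid, and its critical value is $\Phi^{-1}(1-\alpha/2)$. For a fixed $P$, the average $\frac1n\sum_{t\le n}x_t$ converges in probability to $x^\circ$, the optimal basis of the least Euclidean norm. All of these claims hold for OPM on a matroid.*

**Proof** Fix a sequence $P_n$. We compare any sequence of runs in $\mathcal E_n$ with the noiseless runs, in which $w_t=\bar w$ for all $t$. We mark the latter by primes and claim that $T_n(e)/T'_n(e)\to1$.

It suffices to prove this along a further subsequence of any subsequence. So we may assume that, for each item $a$, the quantity $g_a\sqrt{n/\log n}$ either stays bounded or tends to infinity. We call $a$ *frequent* in the first case and *rare* in the second. We may also assume that $T_{\lfloor sn\rfloor}/n$ and $T'_{\lfloor sn\rfloor}/n$ converge uniformly on $[0,1]$ to Lipschitz functions $y(s)$ and $y'(s)$.

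For a rare item, the two bounds in Lemma 2 are asymptotically equal and are $o(n)$. So the claim holds for rare items, and they are observed in only $o(n)$ episodes. For a frequent item $a$, Lemma 2 shows that $y_a(s)$ and $y'_a(s)$ are positive when $s>0$.

Fix $s\in(0,1)$ and let $X=\{a:y_a(s)>y'_a(s)\}$. Let $n$ be large and $t/n$ be close to $s$. By (1), for every frequent $a$,
$$\sqrt{n/(2\log n)}\,\big(U'_t(a)-U_t(a)\big)\quad\text{is close to}\quad y'_a(s)^{-1/2}-y_a(s)^{-1/2}.$$
The latter quantity is positive on $X$ and non-positive elsewhere. Therefore, if $a\in X$ precedes a frequent item $b\notin X$ under $U_t$, then it also does under $U'_t$.

Suppose that neither run observes a rare item in episode $t$. By Lemma 1(a), we can move the rare items to the end of both orderings. Then we turn the first ordering into the second by swapping adjacent inverted pairs. No swap moves an item outside $X$ ahead of an item in $X$. So $x_t(X)\le x'_t(X)$ by Lemma 1(b).

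Under thinning, the counts are the sums of the contributions up to $O(1)$. Hence $\sum_{a\in X}(\dot y_a(s)-\dot y'_a(s))\le0$ wherever the derivatives exist. For almost every $s$, this sum is the derivative of $\sum_a(y_a-y'_a)^+$. Thus $y\le y'$, and $y=y'$ by symmetry. This proves stability. The argument of Theorem 3, with the window shrunk to a point, shows that $Z_n(e)$ is asymptotically standard normal along every admissible sequence.

Now let $P$ be fixed and $F$ be the set of optimal bases. When $t/n$ is close to $s$, the frequent items are sorted by decreasing mean, and those with equal means by increasing $y(s)$. If the rare items are inserted by the same rule, they contribute nothing, because each is spanned by items with larger means. So outside of $o(n)$ episodes, $x_t$ minimizes $\langle y(s),x\rangle$ over $F$. By convexity, so does $\dot y(s)$. It follows that
$$\tfrac12\tfrac{d}{ds}\|y-sx^\circ\|_2^2=\langle y,\dot y-x^\circ\rangle-s\langle x^\circ,\dot y-x^\circ\rangle\le0,$$
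and therefore $y(1)=x^\circ$. ∎

### 4.3 Lower Bounds

The above proof breaks down for OPM because a swap can change the number of observed items. We start with a small example of this effect.

**Proposition 5** *Consider the group polymatroid with two groups of three items. Let all weights be independent and uniform on $\{\frac12\pm n^{-2}\}$. Under OPM, the probabilities of $T_n(1)\le0.35n$ and of $T_n(1)\ge0.48n$ both stay bounded away from zero as $n\to\infty$. So OPM is not stable.*

**Proof** For large $n$, the items are sorted by increasing count, and those with equal counts by decreasing empirical mean. A prefix is observed, so the counts never differ by more than one.

Fix an ordering $\pi$ and let $\eta=0.005$. By Donsker's theorem and the full support of the Wiener measure, with probability bounded away from zero, the six empirical means are strictly ordered by $\pi$ at every count in $[\eta n,n+1]$. The counts reach $\eta n$ within $3\eta n+O(1)$ episodes. After that, OPM goes through $\pi$ cyclically. If the groups alternate in $\pi$, it observes two items per episode. If each group is contiguous, it observes three. ∎

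Large groups turn this effect into a switch. Sampling is fast when the groups are separated and nearly stops when they are interleaved. We now connect such switches to a coin.

**Theorem 6** *For every $\gamma>0$ and all sufficiently large $L$, there is a coverage polymatroid with $L$ items and the following property. For all sufficiently large $n$, there is a distribution $P_n$ under which $w(1)$ is Bernoulli with mean $\frac12$ and OPM satisfies*
$$\Pr\big(Z_n(1)\ge(1-\gamma)\sqrt{2\log\log L}\big)\ge1-\gamma.$$

**Proof** We may assume that $\gamma<1/10$. For a large integer $J$, let
$$c=(1-\gamma/2)\sqrt{2\log J},\qquad Q=J^{4J},\qquad n_j=\lfloor J^{4(j-1)}n/Q\rfloor\quad(1\le j\le J),$$
$$\delta=Q^{-4},\quad m=2Q^4,\quad\omega=Q^{-12},\quad\lambda=Q^{-14},\quad R=Q^{21},\quad\rho=Q^{-51}.$$
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $J$ fixed.

*Construction.* Let $\xi_t$ and $\zeta_{t,i}$ be independent random signs. Item 1 is the *coin* and has weight $(1+\xi_t)/2$. The other items form $J$ *gadgets*. Gadget $j$ will test the coin at time $n_j$. It is a group polymatroid with its own topics and $m+1$ groups. With $\varepsilon_j=\sqrt{\log n/(2n_j^3)}$, the groups are as follows.

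- For $0\le g<m$, the *comb* $D_g$ has one item for each $y\in(c+\rho\mathbb Z)\cap[c,2c]$. This item has the constant weight $\frac12-\varepsilon_j(g+\lambda y)$.
- The last group has $R$ *sensors*. Sensor $i$ has weight $\frac12-\varepsilon_j\lambda\sqrt{n_j}\,(\xi_t+\delta\zeta_{t,i})$.

The coin covers a single topic, which every gadget item also covers. Thus each gadget evolves as if it were alone, and the coin is observed exactly when it precedes all gadget items.

There are at most $Q^{56}$ items. We take the largest $J$ with $Q^{56}\le L$ and pad the ground set with items that cover private topics. Then $\log J/\log\log L\to1$ as $L\to\infty$. So it suffices to show that $Z_n(1)>c$ with probability at least $1-\gamma$.

*Step 1: A likely event.* Let $S_t=\xi_1+\dots+\xi_t$ and $z_j=S_{n_j}/\sqrt{n_j}$. For the coin or a sensor $i$, let $A_t(i)$ be the sum of $\xi_r$ over the episodes $r\le t$ in which $i$ is observed. For a sensor of gadget $j$, let $V_i$ be the current sum of its recorded values $\xi+\delta\zeta$, and let $Y_i=\sqrt{n_j}\,V_i/T(i)$. We call an observation of sensor $i$ *crowded* if, just before it, another sensor $i'$ of the same gadget has $|V_i-V_{i'}|\le3\rho\sqrt n$.

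By Lemma 7 in the Appendix, the following hold together with probability at least $1-\gamma$.

- **(G1)** $|S_t|\le1.1c\sqrt t$ for $n_1\le t\le n$; $|z_j-c|\ge J^{-2}$ for all $j$; and $z_j>c$ for some $j$.
- **(G2)** $|S_t-S_{n_j}|\le Q^{-3/2}\sqrt n$ whenever $|t-n_j|\le20\delta n$. Moreover, for $v\in\{n_1,\dots,n_J,n\}$, we have $|A_t(i)-S_{\min\{t,v\}}|\le Q^{-3/2}\sqrt n$ whenever the set of episodes up to $t$ in which $i$ is observed differs from $\{1,\dots,\min\{t,v\}\}$ in at most $20\delta n$ elements.
- **(G3)** $\mathcal E_n$ holds. For each sensor, the partial sums of its recorded $\xi$'s and of its recorded $\zeta$'s are at most $Q\sqrt n$ in absolute value.
- **(G4)** Each gadget has at most $n$ crowded observations.

The rest of the proof is deterministic. We say that $i$ is *aligned with* $n_j$ at time $t$ if it missed at most $6\delta n$ of the first $\min\{t,n_j\}$ episodes and $|T_t(i)-n_j|\le6\delta n$. In this case, (G2) gives $|A_t(i)/\sqrt{n_j}-z_j|\le3/Q$. The $\zeta$'s contribute at most $2\delta Q^{3/2}$ on this scale, and $|T_t(i)/n_j-1|\le7\delta Q$. Hence
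$$|Y_i-z_j|\le4/Q\qquad\text{and}\qquad|Z_t(1)-z_j|\le4/Q\tag{2}$$
for an aligned sensor of gadget $j$ and for the aligned coin, respectively.

*Step 2: Positions.* Fix gadget $j$. The empirical mean of its item $i$ is $\frac12-\varepsilon_ja_i$, where $a_i=g+\lambda y$ for a comb item and $a_i=\lambda Y_i$ for a sensor. Writing $T$ for the count of $i$,
$$U_t(i)=\tfrac12+(1-u)\sqrt{2\ell_t/T},\qquad 2Tu=\phi_i\sqrt{\log n/\ell_t},\qquad\phi_i=a_i(T/n_j)^{3/2}.$$
For a sensor, $\phi_i=\lambda V_i\sqrt T/n_j$. So by (G3), every $\phi_i$ is $O(\sqrt{T/n})$ and changes by $o(1)$ per episode. In particular, $u$ and $Tu^2$ are $o(1)$.

Also $2Tu=\phi_i+o(1)$. Indeed, both sides are $o(1)$ when $T\le n/\log^2n$, and otherwise $\ell_t/\log n\to1$. Therefore, OPM sorts the gadget by increasing *position*
$$X_i:=\frac{2\ell_t}{(U_t(i)-\frac12)^2}=T(i)+\phi_i+o(1).\tag{3}$$

By Lemma 8, the positions in a gadget differ by at most $1+o(1)$. So its counts differ by $O(1)$. Let $N$ be the least of them and $\theta=(N/n_j)^{3/2}\le2Q^{3/2}$. Modulo $1$ and up to $o(1)$, comb $D_g$ lies in the arc $\theta g+\theta\lambda[c,2c]$, whose length is at most $\omega/2$. When $\theta\ge1/2$, sensor $i$ lies at $\theta\lambda Y_i$.

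We call some groups *separated* if their positions modulo $1$ lie in arcs, one per group, whose pairwise distances are bounded below independently of $n$. Divide time into blocks of $B=5m$ episodes. By Lemma 9, if $q\ge2$ groups are separated at the start of a block, then $N$ grows in that block by at least $(1-1/q)B-5$.

*Step 3: A gadget is fast until its test rejects.* We claim that for all $t\le n$,
$$N\ge t-4\delta n\ \text{ if }z_j<c,\qquad N\ge\min\{t,n_j\}-4\delta n\ \text{ if }z_j>c.\tag{4}$$
We bound the lag $t-N$ by induction over the blocks. If $z_j>c$, we stop once $\theta\ge1-\omega$, because (4) is automatic from then on. There are three kinds of blocks, according to the initial value of $\theta$.

First, let $\theta<(\delta/R)^{3/2}$. Then $N<\delta n/R$. Every episode observes a sensor, so these blocks last at most $\delta n+O(1)$ episodes in total.

Second, let $\|d\theta\|\ge\omega$ for all $1\le d<m$. Then all $m$ combs are separated, and the lag grows by at most $10=\delta B$. These blocks add at most $\delta n+O(1)$ in total.

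Third, consider any other block. We show that two groups are separated. If $\theta\le1/2$ or $\|\theta\|\ge\omega$, these are $D_0$ and $D_1$. Otherwise, $\theta$ is within $\omega$ of a positive integer, and $D_0$ is separated from the sensors for the following reasons.

- If the integer is $1$, then $z_j<c$, and the sensors are aligned with $n_j$ by induction. So $-2c\le Y_i\le c-J^{-2}/2$, by (2) and (G1).
- If the integer is at least $2$, then $N\ge1.58n_j$. The induction hypothesis, (G1), (G2) with $v=n$, and (G3) give $|Y_i|\le0.9c$, because $1.1/\sqrt{1.58}<0.88$.

Thus $N$ grows by at least $B/3$ in a block of the third kind. The values of $\theta$ at which such blocks start form $O(1)$ intervals of total length at most $2\omega m(2Q^{3/2}+1)\le10Q^{-13/2}$. By the concavity of $\theta^{2/3}$, the corresponding values of $N$ fill a length of at most $(10Q^{-13/2})^{2/3}n\le\delta n/3$. So these blocks also last at most $\delta n+O(1)$ episodes. The total lag is at most $3\delta n+O(1)$, which proves (4).

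*Step 4: A gadget stalls when its test rejects.* Let $z_j>c$. We claim that $\theta$ does not cross the window $|\theta-1|\le Q^{-19}$ by time $n$.

Inside the window, the sensors are aligned with $n_j$ by (4). So $c+J^{-2}/2\le Y_i\le1.2c$. Modulo $1$, each comb is a copy of $D_0$ shifted by at most $mQ^{-19}=2\lambda/Q$. Hence every comb extends well beyond the sensors on both sides, and its items are spaced $h=\theta\lambda\rho$ apart.

Suppose that sensor $i'$ precedes sensor $i$ and $|V_i-V_{i'}|>3\rho\sqrt n$. Then $|Y_i-Y_{i'}|\ge2\rho$, and so $X_i-X_{i'}\ge2h-o(1)$. Each comb has an item whose position is congruent to $X_i-\beta h$ for some $\beta\in[0.4,1.5]$. This position cannot be $X_i-\beta h+1$ or larger, because it would then exceed $X_{i'}$ by at least $1+h/2-o(1)$. So the item precedes $i$. Every group now has a member before $i$, and $i$ is not observed.

It follows that, in each episode inside the window, all sensor observations but one are crowded. By (G4), at most $2n$ sensor observations are made there. However, crossing the window raises $N$ by at least $Q^{-20}n$. This takes $RQ^{-20}n-O(1)=Qn-O(1)$ sensor observations. The claim follows, and so $N\le(1+\omega)n_j$ at all times.

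*Step 5: The coin follows the slowest gadget.* Let $N_{\min}$ be the least count of any gadget item. If $|T(1)-N_{\min}|\ge\delta n$, then $t\ge t_0$. By (1) and Step 2, the indices of the coin and of all gadget items are then $\frac12+(1+o(1))\sqrt{2\ell_t/T}$. So the coin is observed if it is behind, and is not observed if it is ahead. Both counts grow by at most one per episode. Therefore, $|T(1)-N_{\min}|\le\delta n+1$ at all times.

Let $j$ be the least index with $z_j>c$. By (4), $N_{\min}\ge n_j-4\delta n$ at time $n_j$. By Step 4, $N_{\min}\le(1+\omega)n_j$ at time $n$. So the coin is aligned with $n_j$ at time $n$. Finally, (2) and (G1) give $Z_n(1)\ge c+J^{-2}-4/Q>c$. ∎

### 4.4 Discussion of Theoretical Results

For every fixed $\alpha\in(0,1)$, our bounds give the following critical values.

| Algorithm | Problem | Critical value |
|---|---|---|
| OPM | any matroid | $\Phi^{-1}(1-\alpha/2)$ |
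| OPM | worst polymatroid with $L$ items | $(1+o(1))\sqrt{2\log\log L}$ |
| Thinned OPM | any polymatroid | $\Phi^{-1}(1-\alpha/2)$ |

An experimenter who may stop at any time up to $n$ can reach a z-score of about $\sqrt{2\log\log n}$ (Darling and Erdős, 1956). OPM obeys the same law, with the number of items in place of the horizon.

Thinning preserves the regret bounds of Kveton et al. (2014). Their proofs use the counting rule only to bound by $\ell$ the total fraction exchanged for item $e$ while $T_{t-1}(e)\le\ell$. The fraction in episode $t$ is at most $x_t(e)$, so under thinning the total is at most $\ell+1$. Both of their bounds therefore grow by at most $L$.

Our lower bounds concern uniform validity. They use distributions that depend on $n$ and have nearly constant, nearly tied items. Near ties are necessary. If $P$ is fixed and its means are distinct, then Lemma 2 determines the sample size of every item with $g_e>0$. Any other item goes unobserved only when an observed item with a smaller mean precedes it, and by (1) this happens $O(\log n)$ times.

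## 5 Related Work

Polymatroid semi-bandits and OPM are due to Kveton et al. (2014). Later work has mostly sharpened the regret on matroids (Talebi and Proutiere, 2016; Perrault et al., 2019). Our gap $g_e$ is the polymatroid form of the gap used by Talebi and Proutiere. We know of no earlier limit theorem for the estimates of OPM.

The use of stability to prove normality goes back to Lai and Wei (1982). The closest results to ours are those of Kalvit and Zeevi (2021), Khamaru and Zhang (2024), and Han et al. (2024), who characterize the sample sizes of UCB in multi-armed bandits. This is the uniform matroid of rank one. Theorem 4 extends stability to all matroids, with dependent weights and arbitrary sequences of gaps. The last two papers also let the number of arms grow, which we do not.

Praharaj and Khamaru (2025) show that minimax-optimal variants of UCB, which use smaller confidence radii, are unstable. Our instability occurs with the original radius and comes from the feasible set alone. Shin et al. (2019) bound the error of sample means under general adaptive sampling and stopping. In Theorem 6, the horizon is fixed and the stopping is produced by OPM itself.

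Several of our ideas have precedents in other areas. The proof of Theorem 4 uses fluid limits as in queueing theory (Dai, 1995), and its swaps parallel the exchange argument of Kveton et al. (2014). The limit $x^\circ$ is the lexicographically optimal base (Fujishige, 1980) of the optimal face. Greedy tree packing is known to converge to such a base (Thorup, 2007; Harb et al., 2023). Proposition 5 is inspired by longest-queue-first scheduling, whose throughput can depend on tie-breaking (Dimakis and Walrand, 2006).

## 6 Conclusions

We asked whether the estimates of OPM can be reported with their usual confidence intervals. They can on matroids. On polymatroids, the intervals may have to be widened to $(1+o(1))\sqrt{2\log\log L}$ standard errors, and this always suffices. Thinning removes the need to widen them.

Two questions remain open. Theorem 6 uses dependent weights, and we do not know whether the critical value can grow with $L$ when the weights are independent. We also do not know whether OPM is stable on every polymatroid for a fixed distribution with independent weights and exact ties.

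## Appendix A. Technical Lemmas

We use the notation of Theorem 6. Lemmas 8 and 9 assume (G3). By (3), a position then changes by $1+o(1)$ when its item is observed and by $o(1)$ otherwise.

**Lemma 7** *For all large $J$, and all $n$ large enough given $J$, events (G1)–(G4) hold together with probability at least $1-\gamma$.*

**Proof** We show that each failure probability vanishes as $n\to\infty$ and then $J\to\infty$.

*(G1).* Cover $[n_1,n]$ by at most $100J\log J$ intervals $[v,1.05v]$. By Hoeffding's maximal inequality, the first condition fails on a given interval with probability at most $2\exp(-1.21c^2/2.1)\le2J^{-1.04}$. By the central limit theorem, the second fails with probability at most $1/J+o(1)$.

For the third, the normalized increments $(S_{n_j}-S_{n_{j-1}})/\sqrt{n_j-n_{j-1}}$ are independent. Each exceeds $c+1$ with limiting probability $1-\Phi(c+1)\ge J^{-1+\gamma/2}$. So one of them does with high probability. Together with the first condition, this gives
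$$z_j\ge(c+1)\sqrt{1-J^{-4}}-1.1cJ^{-2}-o(1)>c.$$

*(G2).* The difference $A_t(i)-S_{\min\{t,v\}}$ is a sum of the signs $\xi_r$ with predictable coefficients in $\{-1,0,1\}$. Stop it after $20\delta n$ non-zero terms. By Hoeffding's maximal inequality, its absolute value exceeds $Q^{-3/2}\sqrt n$ with probability at most $2e^{-Q/40}$. The same bound applies to $S_t-S_{n_j}$ on either side of $n_j$. The number of these events is polynomial in $Q$.

*(G3).* The event $\mathcal E_n$ fails with probability $o(1)$. Each of the polynomially many walks leaves its range with probability at most $2e^{-Q^2/3}$.

*(G4).* Fix two sensors $i$ and $i'$ of one gadget. The difference $V=V_i-V_{i'}$ is a martingale with increments bounded by $2$. When $i$ is observed, the increment has conditional variance at least $\delta^2$, due to $\zeta_{t,i}$.

Let $b=4\rho\sqrt n$, and define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=\mathbf 1_{[-b,b]}$. Then $\psi(V)$ is a submartingale. For large $n$, its conditional increase is at least $\delta^2/2$ whenever $i$ is observed and $|V|\le3\rho\sqrt n$. At time $n$,
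$$\mathbb E\,\psi(V)\le b\,\mathbb E|V|\le2b\sqrt{n+1}\le9\rho n.$$
Summing over the pairs, a gadget has at most $18R^2\rho n/\delta^2=18n/Q$ crowded observations in expectation. By Markov's inequality, (G4) fails with probability at most $18J/Q$. ∎

**Lemma 8** *At all times $t\le n$, the positions in a gadget differ by at most $1+o(1)$.*

**Proof** Let $d$ be the largest difference of two positions, and let $\Psi=\sum(|X_i-X_{i'}|-1)^+$, where the sum is over the pairs of items in the gadget. Initially, $\Psi=0$.

The observed items form a prefix. So, up to $o(1)$, the distance $\Delta$ of a pair either stays the same or becomes $|\Delta-1|$. In neither case does its term in $\Psi$ increase. The first item is always observed. The last never is, because every group has at least two items. So the term of this pair decreases by $\min\{1,(d-1)^+\}\ge\min\{1,\Psi/L^2\}$.

The next value of $\Psi$ is therefore at most $\Psi-\min\{1,\Psi/L^2\}+\eta_n$, where $\eta_n\to0$ does not depend on $t$. This bound is non-decreasing in $\Psi$. By induction, $\Psi\le L^2\eta_n$ at all times. ∎

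**Lemma 9** *If $q\ge2$ groups of a gadget are separated at the start of a block, then every count in the gadget grows by at least $(1-1/q)B-5$ in that block.*

**Proof** A block has $O(1)$ episodes. So we can enlarge the $q$ arcs to closed arcs that are still separated and contain their groups throughout the block. Lift these arcs to intervals $\dots<I_0<I_1<\dots$ of the real line, with $I_{k+q}=I_k+1$.

Let $\tau_t$ be the position of the last item observed in episode $t$. This is the maximum, over the groups, of the least position in the group. By Lemma 8, all positions are at least $\tau_t-o(1)$ after the episode.

Suppose that $\tau_t\ge\min I_k$. Then, after the episode, the group that owns $I_{k-1}$ has no item in $I_{k-1}$ or below it. Hence $\tau_{t+1}\ge\min I_{k+q-1}$. Over $B$ episodes, $\tau$ therefore advances by at least $(1-1/q)B-2$. Every position is within $1+o(1)$ of $\tau$, and every $\phi_i$ changes by $o(1)$ in the block. The claim now follows from (3). ∎
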